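\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\TV}{TV}
\numberwithin{equation}{section}

\title{Policy Learning with an Interior Mobility Target:\\ Complexity-Free Regret and an Exact Efficiency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner wants a treatment rule that brings a measure of intergenerational mobility, such as Kendall's $\tau$, to a target value. The available regret bound is of order $\sqrt{V/n}$, where $V$ is the VC dimension of the policy class (Terschuur, 2025). I show that no complexity restriction is needed when the target lies strictly inside the attainable range. In a randomized experiment with overlap, one estimator has regret $O(n^{-1/2})$ against \emph{all measurable rules}, at every distribution for which the target is interior. For all but countably many such targets, it attains the exact local asymptotic minimax constant. This constant is determined by the smallest efficient variance among the randomized rules that meet the target. The results cover any bounded U-statistic target, and they extend to observational data under a product-rate condition on the first steps. For Kendall's $\tau$ and a target in $(-1,1)$ that is not interior, local minimax regret against all rules does not converge to zero. Finite-sample bounds, sharp up to constants for a family of interval rules, show when the VC dimension matters and that minimax regret can fall as the class grows.

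\medskip\noindent\textbf{JEL Classification:} C14; C21; C44; D63; J62
\end{abstract}

\section{Introduction}

Many policy goals are stated as numbers to be reached. A government may want to reduce the association between the incomes of parents and children by a quarter, or to bring inequality down to an agreed level. It must then decide who receives preschool, a scholarship or a transfer, and it has only a sample with which to decide.

Terschuur (2025) made this a policy learning problem. He proposed the social welfare function (SWF) $W=-|\tau-t|$, where $\tau$ is the Kendall correlation between parental income and the child's outcome under the chosen rule, and $t$ is a target. He derived orthogonal U-statistic scores for it. He then bounded the regret of empirical welfare maximization by a multiple of $\sqrt{V/n}$, where $V$ is the VC dimension of the class of rules and $n$ is the sample size. This is the minimax rate for additive and rank-dependent welfare (Kitagawa and Tetenov, 2018, 2021). Whether it is the right rate for a target, and which procedure is optimal, were left open.

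I show that the answer depends on where the target lies. If it is strictly between the smallest and the largest attainable value, many rules meet it, and the planner can choose among them the one that is easiest to evaluate. Let $\sigma(p)$ be the efficient standard deviation for estimating $\tau$ under a possibly randomized rule $p$, and let
\[
\sigma_*=\inf\{\sigma(p):\tau(p)=t\}.
\]
The main result concerns a randomized experiment with overlap and any distribution of covariates and outcomes. For all but countably many interior targets, an explicit estimator $\hat p$ satisfies
\[
\sqrt n\,\bigl(\tau(\hat p)-t\bigr)\to_d N(0,\sigma_*^2),
\]
and no estimator has smaller regret in the local asymptotic minimax sense. At the remaining interior targets, regret is still $O(n^{-1/2})$. The benchmark is the best measurable rule, and there is no smoothness, margin or complexity condition. For Kendall's $\tau$ and $|t|<1$, interiority is also necessary: without it, minimax regret over any total variation neighborhood stays bounded away from zero. With observational data, the positive results hold under the usual product-rate condition on the first steps.

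The same formula gives the exact constant for trees of fixed depth and for linear eligibility scores on continuous covariates, again outside a countable set of targets. The infimum then runs over that class. A larger class can therefore only lower the constant. Lotteries can be strictly better than any fixed deterministic rule, and in a simple example they need about half the sample.

I also give finite-sample bounds for VC classes. Up to a term of order $n^{-1/2}$ and the first-step error, the VC dimension matters for only two reasons. The target may fail to be inside the range by a margin of order $\sqrt{V/n}$, or the rules may be adjustable only in coarse steps. For a family of interval rules in a randomized experiment, I show that both costs are unavoidable. As this family is refined, minimax regret at a well-interior target rises to order $n^{-1/3}$ and then falls back to $n^{-1/2}$.

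The regret criterion follows Manski (2004). Athey and Wager (2021) introduced orthogonal scores into this literature's regret bounds with growing classes, and Escanciano and Terschuur (2026) develop orthogonal scores for U-statistics. Ai, Wu and Zhang (2026) study nonlinear welfare criteria, and Opocher (2026) surveys the field. Hirano and Porter (2009) brought local asymptotic minimax arguments to treatment choice. In their problem the welfare ranking of the actions is locally uncertain. Here a whole set of rules is optimal, and this set need not be compact in norm.

Two ideas come from elsewhere. Woodworth et al.\ (2017) and Cotter et al.\ (2019) use a second sample to enforce fairness constraints on a classifier, with an error that does not depend on the complexity of the model. My finite-sample upper bound adapts this device. Crump et al.\ (2009) choose an estimand by minimizing its efficiency bound, which is analogous to the minimization defining $\sigma_*$. To my knowledge, the efficiency bound over all learning procedures, its attainment without restrictions on the rules or the outcome model, and the matching finite-sample lower bounds are new.

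Section 2 describes the welfare problem and Section 3 the estimator. Section 4 gives the asymptotic results, Section 5 the finite-sample results and Section 6 an illustration. Proofs are collected in the Appendix.

\section{Welfare economics of a target}

Let $Y(1),Y(0)\in\R$ be potential outcomes and $X\in\R^k$ covariates. The first coordinate of $X$, denoted $U$, is parental income. A \emph{rule} is a measurable map $p:\R^k\to[0,1]$ giving the probability of treatment. Individuals are assigned independently. I write $p(1|x)=p(x)$ and $p(0|x)=1-p(x)$, and I use $\pi$ for binary rules.

Fix a symmetric kernel $g$, with $|g|\le1$, that depends on the outcomes and covariates of $m$ individuals. Let $\tau(p)$ be its expectation for $m$ independent individuals under rule $p$. Welfare is $W(p)=-|\tau(p)-t|$. The regret of $p$ relative to a class $\C$ is
\[
\Reg(p)=|\tau(p)-t|-\inf_{q\in\C}|\tau(q)-t|.
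\]

\medskip\noindent\textbf{Example 1 (Intergenerational mobility).} Kendall's $\tau$ has $m=2$ and $g=\sgn(U_1-U_2)\sgn(Y_1-Y_2)$. With continuous marginals, the rank-rank slope is a multiple of $\E[\sgn(U_1-U_2)\sgn(Y_1-Y_3)]$, which gives $m=3$ after symmetrization. $\blacksquare$

\medskip\noindent\textbf{Example 2 (Inequality and poverty).} For outcomes in $[0,1]$, the kernel $|Y_1-Y_2|$ gives Gini's mean difference. The kernel $\ind(Y_1\le y)$ gives a poverty rate. $\blacksquare$

\medskip
The \emph{slack} of the target is
\[
s=\min\Bigl\{t-\inf_{p\in\C}\tau(p),\ \sup_{p\in\C}\tau(p)-t\Bigr\}.
\]
The target is \emph{interior} if $s>0$. The planner does not know $s$.

\section{Policy learning with a target}

We observe $n$ i.i.d.\ copies of $Z=(Y,D,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. Let $e(d|x)=\Pr(D=d\mid X=x)$.

\begin{assumption}\label{a:id}
$(Y(1),Y(0))\perp D\mid X$, and $e(d|x)\ge\kappa$ for all $d,x$ and a known $\kappa>0$.
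\end{assumption}

Every distribution below satisfies Assumption \ref{a:id}. Subscripts such as $\tau_Q$ indicate the law of $Z$, and quantities without a subscript refer to a fixed law $P$. The symbol $\|\cdot\|$ denotes an $L_2$ norm and $\TV$ the total variation distance. Constants $c,C>0$ depend only on $m$ and $\kappa$. Suprema and approximate minimizers are assumed to be measurable.

For $a\in\{0,1\}^m$, let $\varphi_a(x_1,\dots,x_m)$ be the conditional mean of $g$ given $D_l=a_l$ and $X_l=x_l$ for all $l\le m$. The orthogonal score of Terschuur (2025), written for $m$ individuals and a randomized rule, is
\begin{equation}\label{eq:score}
\Gamma(p)=\sum_{a\in\{0,1\}^m}\Bigl\{\varphi_a+(g-\varphi_a)\prod_{l=1}^m\frac{\ind(D_l=a_l)}{e(a_l|X_l)}\Bigr\}\prod_{l=1}^m p(a_l|X_l).
\end{equation}
Each term in braces is at most $B=1+2\kappa^{-m}$ in absolute value. Define
\[
w_p(Z)=\frac{p(D|X)}{e(D|X)},\qquad h_p(z)=\E\Bigl[g(z,Z_2,\dots,Z_m)\prod_{l\ge2}w_p(Z_l)\Bigr],
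\]
and $\mu_p(d,x)=\E[h_p(Z)\mid D=d,X=x]$. Let
\[
\psi_p(Z_1)=m\{\E[\Gamma(p)\mid Z_1]-\tau(p)\},\qquad \sigma(p)=\|\psi_p\|.
\]

\begin{proposition}\label{p:basic}
We have $\tau(p)=\E[g\prod_l w_p(Z_l)]=\E[\Gamma(p)]$ and
\begin{equation}\label{eq:psi}
\psi_p=m\Bigl\{w_p\,\bigl(h_p-\mu_p(D,X)\bigr)+\sum_{d}p(d|X)\mu_p(d,X)-\tau(p)\Bigr\}.
\end{equation}
Moreover, $|\tau(p)-\tau(q)|\le2m\E|p-q|$ and $|\sigma(p)-\sigma(q)|\le2m^2B\|p-q\|$.
\end{proposition}

Empirical welfare maximization asks for a rule whose estimated $\tau$ is closest to $t$. It does not distinguish among the many rules that nearly solve this equation. The estimator below first decides where to look for a solution, and then solves the equation on fresh data.

A \emph{path} is a family of rules $(p_u)_{u\in[0,1]}$ such that $u\mapsto p_u(x)$ is monotone for every $x$. The direction may depend on $x$. Mixing two rules gives a path, and so does moving one cut point of a tree. Fix a countable list of paths, to be specified in Section 4.2. Split the sample into folds $I_1,I_2,I_3$, with $|I_1|=|I_2|=\lfloor n/\log n\rfloor$.

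\begin{enumerate}
\item On $I_1$, compute first steps $\hat e$ and $\hat\varphi$. Take $\hat e(d|x)\ge\kappa$, $|\hat\varphi|\le1$, and $\hat\varphi$ symmetric in the $m$ individuals. Plug them into \eqref{eq:score} to obtain $\hat\Gamma(p)$.
\item On $I_2$, let $\check\tau(p)$ be the U-statistic with kernel $\hat\Gamma(p)$. Let $\check\nu(p)$ be the average product of the scores of two $m$-tuples that share exactly one individual, and put $\check\sigma^2(p)=m^2(\check\nu(p)-\check\tau(p)^2)_+$. Among the first $n$ paths, keep those with
\[
\check\tau(p_0)\le t-n^{-1/4},\qquad \check\tau(p_1)\ge t+n^{-1/4}.
\]
Select the one that minimizes
\begin{equation}\label{eq:crit}
\check\sigma(p_0)+(2m^2B+1)\,\check d,
\end{equation}
where $\check d$ is the empirical $L_2$ distance between $p_0$ and $p_1$. If no path is kept, select the first.
\item On $I_3$, let $\hat\tau(p)$ be the U-statistic with kernel $\hat\Gamma(p)$. Return a rule $\hat p$ on the selected path that minimizes $|\hat\tau(p_u)-t|$ to within $1/n$.
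\end{enumerate}

\section{Asymptotic statistical guarantees}

The upper bounds are stated along any sequence of laws $Q_n$ with $\TV(Q_n,P)\to0$. This includes $Q_n=P$ and the local alternatives used in the lower bound.

\subsection{Conditions on the first steps}

Let $\|\hat\varphi-\varphi\|^2=\sum_a\|\hat\varphi_a-\varphi_a\|^2$ and $\rho_n=\E[\|\hat e-e\|\,\|\hat\varphi-\varphi\|]$. Here the norms and the true functions are those of the law generating the data.

\begin{assumption}\label{a:first}
Under $Q_n$, $\E\|\hat e-e\|+\E\|\hat\varphi-\varphi\|\to0$ and $\sqrt n\rho_n\to0$.
\end{assumption}

This holds if both first steps converge in mean square at a rate $n^{-\lambda}$ with $\lambda>1/4$. In an experiment it imposes no restriction.

\begin{proposition}\label{p:univ}
If the propensity score is known, there is one choice of first steps that satisfies Assumption \ref{a:first} for every $P$ and every sequence with $\TV(Q_n,P)\to0$.
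\end{proposition}

\subsection{Conditions on the policy class}

\begin{assumption}\label{a:class}
One of the following holds.
\begin{itemize}
\item[(L)] $\C$ is the convex hull of a countable set of rules. The listed paths are the segments from one rational convex combination of these rules to another.
\item[(T)] $\C$ is a finite union of families $\{\pi_\vartheta:\vartheta\in[0,1]^r\}$. In each family, moving one coordinate of $\vartheta$ traces a path, and $\vartheta\mapsto\pi_\vartheta$ is continuous in $L_2$ under every law considered. The listed paths are the one-coordinate moves from one rational point to another.
\end{itemize}
\end{assumption}

Case (L) places no limit on complexity. If the countable set consists of the indicators of finite unions of rational boxes, then $\C$ is dense in the set of all rules under every law. Regret is then regret against the first best. I call this the \emph{unrestricted class}.

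Case (T) covers trees of fixed depth whose splitting variables have no atoms, with cut points in $[-\infty,\infty]$. It also covers linear eligibility scores when $X$ has a density, with coefficients normalized to lie on the faces of a cube.

Let $\Cb$ be the closure of $\C$ in $L_2(P)$. Call $t$ \emph{attainable} if $t\in\tau(\Cb)$, and define
\begin{equation}\label{eq:sigmastar}
\sigma_*=\inf\{\sigma(p):p\in\Cb,\ \tau(p)=t\}.
\end{equation}
In case (L), let $\mathcal E$ be the set of values that $\tau$ takes at its local maxima and minima on $\Cb$. In case (T), let $\mathcal E$ be the set of values that $\vartheta\mapsto\tau(\pi_\vartheta)$ takes at local maxima, local minima and rational points. The set $\mathcal E$ is countable (Lemma \ref{l:bracket}). In case (L) with $\tau$ affine in $p$, it consists of the endpoints of the range.

\subsection{Upper and lower bounds}

Let $c_0=\E|N(0,1)|\approx0.798$.

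\begin{theorem}\label{t:upper}
Let Assumptions \ref{a:id}--\ref{a:class} hold and let $\TV(Q_n,P)\to0$.
\begin{itemize}
\item[(i)] In case (L), if $t$ is interior under $P$, then $\limsup_n\sqrt n\,\E_{Q_n}\Reg_{Q_n}(\hat p)\le C$.
\item[(ii)] In either case, if $t$ is attainable and $t\notin\mathcal E$, then under $Q_n$
\[
\sqrt n\,\bigl(\tau_{Q_n}(\hat p)-t\bigr)\to_d N(0,\sigma_*^2),\qquad \sqrt n\,\E\Reg_{Q_n}(\hat p)\to c_0\sigma_*,
\]
and $\check\sigma(p_0)\to_p\sigma_*$ for the selected path.
\end{itemize}
\end{theorem}

In part (ii), if $\sigma_*>0$, the interval $t\pm1.96\,\check\sigma(p_0)/\sqrt n$ covers the value that the estimated rule will deliver with probability tending to $0.95$.

Let $\mathcal N(\delta)$ be the set of laws that have the same propensity score as $P$ and satisfy $\TV(Q,P)\le\delta$. In case (T), these laws must also satisfy the continuity condition. Define
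\[
\mathcal R_n(\delta)=\inf_{\tilde p}\ \sup_{Q\in\mathcal N(\delta)}\E_Q\Reg_Q(\tilde p).
\]
The infimum is over all estimators with values in $\Cb$ in case (L), and in $\C$ in case (T). They may use external randomization and may know $P$.

\begin{theorem}\label{t:lower}
Let Assumptions \ref{a:id} and \ref{a:class} hold, and let $t\notin\mathcal E$ be attainable. If $\sqrt n\delta_n\to\infty$, then
\[
\liminf_n\sqrt n\,\mathcal R_n(\delta_n)\ge c_0\sigma_*.
\]
\end{theorem}

For experiments and the unrestricted class, these results give a dichotomy.

\begin{theorem}\label{t:dich}
Let Assumption \ref{a:id} hold with a known propensity score, let $\C$ be the unrestricted class, and let $P$ be arbitrary.
\begin{itemize}
\item[(i)] If $t$ is interior, then $\lim_{\delta\downarrow0}\limsup_n\sqrt n\,\mathcal R_n(\delta)\le C$. If also $t\notin\mathcal E$, then
\[
\lim_{\delta\downarrow0}\liminf_n\sqrt n\,\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_n\sqrt n\,\mathcal R_n(\delta)=c_0\sigma_*.
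\]
Both upper bounds are attained by $\hat p$, which does not depend on $P$ or $\delta$.
\item[(ii)] If $\tau$ is Kendall's $\tau$, $|t|<1$ and $t$ is not interior, then $\inf_n\mathcal R_n(\delta)>0$ for every $\delta>0$.
\end{itemize}
\end{theorem}

The sample size at which the limit in (i) becomes accurate depends on $P$. I do not determine the exact constant for $t\in\mathcal E$.

The efficient rule is generally a lottery. When parental income is continuous, a finely alternating binary rule attains the same constant.

\begin{proposition}\label{p:pure}
If $U$ has no atoms and $n\ge2$, any estimated rule $\hat p$ can be converted, using the sample and external random numbers, into a binary rule $\hat\pi$ with $\E|\tau(\hat\pi)-\tau(\hat p)|\le C/n$.
\end{proposition}

Terschuur (2025) points out that the mobility SWF ignores the level of earnings. The freedom to choose among the rules that meet the target can be used for that purpose too. Let $S(p)$ be the expectation of a second kernel of the same kind, such as the mean or the Gini welfare of an outcome in $[0,1]$.

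\begin{corollary}\label{c:second}
Under the conditions of Theorem \ref{t:upper}(ii), let the propensity score be known and let $Q_n=P$. In \eqref{eq:crit}, replace $\check\sigma(p_0)$ by minus the inverse-propensity-weighted U-statistic for $S(p_0)$. Then $\E\Reg(\hat p)=O(n^{-1/2})$ and
\[
S(\hat p)\to_p\sup\{S(p):p\in\Cb,\ \tau(p)=t\}.
\]
\end{corollary}

\section{Finite-sample statistical guarantees}

Now let $\Pi$ be a class of binary rules with VC dimension $V\ge1$, which may grow with $n$. Regret and slack are relative to $\Pi$. Suppose that each $\pi\in\Pi$ comes with a known nondecreasing path $(\pi_u)$ from $\pi_0=0$ to $\pi_1=\pi$. The \emph{mesh} $\omega$ is the supremum of the jumps of the functions $u\mapsto\E\pi_u(X)$, where a jump is the difference between the right and left limits.

Rationing by lottery, $\pi_u=u\pi$, is available for every class and has $\omega=0$. For trees, the path can stay inside $\Pi$. Take a node with two leaves, slide its cut point until the treated leaf is empty if their labels differ, merge the leaves, and repeat. If a single treated leaf remains, empty it with one more split. The mesh is then at most the largest probability that one splitting variable assigns to an atom, or to a grid cell if cut points are restricted to a grid.

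Use three folds of size $\lfloor n/3\rfloor$. Fit the first steps on the first fold. On the second, find rules $\pi^-,\pi^+,\pi^\circ\in\Pi$ that minimize $\check\tau$, $-\check\tau$ and $|\check\tau-t|$, respectively. On the third, let $\hat p$ minimize $|\hat\tau-t|$ over $\pi^\circ$ and the paths of $\pi^-$ and $\pi^+$. Each minimization has tolerance $1/n$.

\begin{theorem}\label{t:finite}
Under Assumption \ref{a:id}, for every target and every $n\ge3m$,
\[
\E\Reg(\hat p)\le\frac{C}{\sqrt n}+C\rho_n+\min\Bigl\{C\sqrt{V/n},\ \ m\omega+\bigl(C\sqrt{V/n}-s\bigr)_+\Bigr\}.
\]
If the paths stay inside $\Pi$, then $\hat p\in\Pi$.
\end{theorem}

When $\rho_n=O(n^{-1/2})$, this is never of larger order than the bound of Terschuur (2025). It is smaller by a factor of order $\sqrt V$ when $s\ge C\sqrt{V/n}$ and $\omega\le n^{-1/2}$. The estimator does not use $s$, $\omega$ or $V$.

To see that the slack and mesh terms are needed, take Kendall's $\tau$, $t=0$ and $e=1/2$. Let $X=(U,T)$, with $U$ uniform on $[0,1]$ and $T$ independent of $U$ and uniform on $\{1,\dots,G\}$. Let $\Pi_{K,G}$ consist of the rules that treat a union of at most $K$ intervals of values of $T$. Assume that $2K$ divides $G$. Then $V=2K$, and removing cells one at a time from the right gives $\omega=1/G$. Let $\mathcal R(n,K,G,s)$ be the minimax regret of estimators with values in $\Pi_{K,G}$, over all laws with this design and slack at least $s$.

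\begin{theorem}\label{t:sharp}
Let $n\ge16$ and $K\le n$. Up to absolute constant factors,
\[
\mathcal R(n,K,G,s)\asymp
\begin{cases}
\sqrt{K/n}, & 0\le s\le \sqrt{K/n}/192,\\[3pt]
n^{-1/2}+\min\{\sqrt{K/n},\,1/G\}, & C\sqrt{K/n}\le s\le1/48.
\end{cases}
\]
The first lower bound also holds for estimators that may return any rule.
\end{theorem}

With $G=2K$, the class contains every binary rule on $G$ cells. Fix $s\in(0,1/48]$. Minimax regret is then of order $\sqrt{G/n}$ for $G\le n^{1/3}$, of order $1/G$ for $n^{1/3}\le G\le n^{1/2}$, and of order $n^{-1/2}$ for $n^{1/2}\le G\le cs^2n$.

\section{Illustration}

\textbf{Example 1 (cont.).} Let $X=U$ be uniform on $[0,1]$ and let $e=1/2$. Let $Y(d)$ be independent of $U$, with density $1+\epsilon(2d-1)(2y-1)$ on $[0,1]$ for a small $\epsilon>0$. For independent individuals, $\E\sgn(Y_1(1)-Y_2(0))=2\epsilon/3$. Hence
\[
\tau(p)=\tfrac{4\epsilon}{3}\,\E[(2U-1)p(U)].
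\]
For the unrestricted class the range is $[-\epsilon/3,\epsilon/3]$, and $t=0$ is interior and not in $\mathcal E$. Uniformly in $p$, we have $h_p=(2U-1)(2Y-1)+O(\epsilon)$. So \eqref{eq:psi} gives
\[
\sigma(p)^2=\tfrac83\,\E\bigl[(2U-1)^2\{p^2+(1-p)^2\}\bigr]+O(\epsilon).
\]
Thus $\sigma_*^2=4/9+O(\epsilon)$, while every binary rule has $\sigma(\pi)^2=8/9+O(\epsilon)$. A lottery makes both arms of the experiment informative about the chosen policy, whereas a fixed binary rule uses only one arm at each value of $X$. $\blacksquare$

\medskip
In the preschool application of Terschuur (2025), the reported Kendall correlations under different rules run from $0.086$ to $0.153$. At these point estimates, the target of zero is outside the range of the trees considered, while a target such as $0.12$ is inside. The first is an optimization problem, for which Theorem \ref{t:finite} gives only the rate $\sqrt{V/n}$. The second is the kind of problem studied in Section 4. I have not reanalyzed the data.

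\appendix
\section*{Appendix}

Conditional on the first fold, and under the law $Q$ generating the data, write
\[
\tilde\tau(p)=\E_Q\hat\Gamma(p),\qquad
\tilde\sigma^2(p)=m^2\operatorname{Var}_Q\bigl(\E_Q[\hat\Gamma(p)\mid Z_1]\bigr),\qquad
b_n=\sup_p|\tilde\tau(p)-\tau_Q(p)|.
\]
A listed path is a \emph{bracket} if $\tau_P(p_0)<t<\tau_P(p_1)$.

\section{Auxiliary lemmas}

\begin{lemma}\label{l:path}
Let $\hat\tau$ be computed on $N\ge m$ observations that are independent of the first steps and of a path $(p_u)$. Conditionally on the first steps and the path,
\[
\E\sup_u\bigl|(\hat\tau-\tilde\tau)(p_u)-(\hat\tau-\tilde\tau)(p_0)\bigr|\le\frac{C\|p_1-p_0\|}{\sqrt N},
\qquad \E|(\hat\tau-\tilde\tau)(p_0)|^2\le\frac CN.
\]
\end{lemma}

\begin{proof}
Write $p_u=p_0+(p_1-p_0)r_u$, where $r_u(x)\in[0,1]$ is nondecreasing in $u$. The score is affine in each $p(X_l)$, so
\[
\hat\Gamma(p_u)-\hat\Gamma(p_0)=\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}H_J\prod_{l\in J}r_u(X_l),
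\qquad |H_J|\le2^{|J|}B\prod_{l\in J}|p_1-p_0|(X_l).
\]
Fix $J$, and write its term as $Hf_u$, where $f_u\in[0,1]$ is nondecreasing in $u$. A U-statistic is an average, over permutations, of means of $N'=\lfloor N/m\rfloor$ i.i.d.\ terms (Hoeffding, 1963). By Jensen's inequality and symmetrization with Rademacher signs $\varepsilon_i$, the expected supremum of the centered term is at most
\[
\frac2{N'}\E\sup_u\Bigl|\sum_{i\le N'}\varepsilon_iH_if_{u,i}\Bigr|
\le\frac2{N'}\int_0^1\E\sup_u\Bigl|\sum_{i\le N'}\varepsilon_iH_i\ind(f_{u,i}>v)\Bigr|\,dv.
\]
For fixed $v$, the sets $\{i:f_{u,i}>v\}$ are nested in $u$. The supremum is therefore a maximum of partial sums in an order that does not depend on the signs. Doob's inequality bounds the last display by $4\|H\|/\sqrt{N'}$. Summing over $J$ gives the first claim. The second follows from the same representation and $|\hat\Gamma|\le B$.
\end{proof}

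\begin{lemma}\label{l:stab}
We have $b_n\le m\kappa^{-m}\|\hat e-e\|\,\|\hat\varphi-\varphi\|$. If $\TV(Q_n,P)\to0$, then
\[
\|e_{Q_n}-e_P\|_{Q_n}+\|\varphi_{Q_n}-\varphi_P\|_{Q_n}+\sup_p|\tau_{Q_n}(p)-\tau_P(p)|\to0.
\]
Under Assumption \ref{a:first}, also $\sup_p|\tilde\sigma(p)-\sigma_P(p)|\to_p0$.
\end{lemma}

\begin{proof}
Given the covariates, the mean of the estimated term in braces in \eqref{eq:score} differs from $\varphi_a$ by
\[
(\hat\varphi_a-\varphi_a)\Bigl(1-\prod_l\frac{e(a_l|X_l)}{\hat e(a_l|X_l)}\Bigr).
\]
The second factor is at most $\kappa^{-m}\sum_l|\hat e-e|(X_l)$ in absolute value. The weights $\prod_lp(a_l|X_l)$ sum to one, so Cauchy--Schwarz gives the bound on $b_n$.

Let $|f|\le1$, and let $f_P,f_Q\in[-1,1]$ be its conditional expectations under $P$ and $Q$ given the same variable. Put $\chi=\sgn(f_P-f_Q)$. Since $\E_P[\chi(f_P-f)]=0$,
\[
\E_Q|f_P-f_Q|=(\E_Q-\E_P)[\chi(f_P-f)]\le4\TV(P,Q).
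\]
Apply this to $D$, and to $g$ under the $m$-fold product laws. Boundedness and overlap give the convergence of $e_{Q_n}$ and $\varphi_{Q_n}$. Consequently $\sup_p\|\Gamma_{Q_n}(p)-\Gamma_P(p)\|_{Q_n}\to0$. Under Assumption \ref{a:first}, the same holds in probability for $\hat\Gamma$.

The mean of a score is an expectation of a bounded function of $m$ observations. The second moment of its conditional mean is the expected product of the scores of two tuples sharing one individual. Replacing $Q_n$ by $P$ changes either expectation by at most $C\TV(Q_n,P)$. This proves the remaining claims.
\end{proof}

\begin{lemma}\label{l:bracket}
The set $\mathcal E$ is countable. If $t\notin\mathcal E$ and $\tau(p)=t$ for some $p\in\Cb$, there are brackets whose endpoints are arbitrarily close to $p$ in $L_2(P)$. In case (L), a bracket exists for every interior $t$.
\end{lemma}

\begin{proof}
The spaces $\Cb$ and $[0,1]^r$ have countable bases. A local extreme value is the supremum or infimum of the function on some basic open set, so there are countably many such values.

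In case (L), if $t\notin\mathcal E$, every ball around $p$ contains points with $\tau<t$ and points with $\tau>t$. By continuity and density, they can be taken to be rational convex combinations. The segment between them is a bracket. The same density argument gives a bracket for every interior $t$.

In case (T), $\C$ is compact, so $p=\pi_\vartheta$ almost surely for some $\vartheta$. Every relatively open box around $\vartheta$ contains a rational point with $\tau<t$ and one with $\tau>t$. Move from the first to the second one coordinate at a time. No intermediate vertex has $\tau=t$, because $t\notin\mathcal E$. So one of the moves is a bracket. Continuity in $\vartheta$ completes the proof.
\end{proof}

Let $\mathcal T\subset L_2(P)$ be the closed space of functions $\alpha(X)+\beta(Z)$ with $\E\alpha=0$ and $\E[\beta\mid D,X]=0$. It is separable and its bounded elements are dense. Hence it has an orthonormal basis of bounded functions $f_j=\alpha_j+\beta_j$, with $\alpha_j$ and $\beta_j$ also bounded. Let $\gamma_J(p)=(\E[\psi_pf_j])_{j\le J}$. If $\mathcal T$ has finite dimension, take $J$ equal to that dimension throughout.

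\begin{lemma}\label{l:dini}
The set $\Cb$ is weakly compact in $L_2(P)$, the map $\tau$ is weakly continuous on it, and $\E[\psi_pf_j]=m\E[w_ph_pf_j]$. For every attainable $t$ and every $\epsilon>0$, there are $J$ and $\eta>0$ such that
\[
p\in\Cb,\quad|\tau(p)-t|\le\eta\quad\Longrightarrow\quad\sigma(p)\ge|\gamma_J(p)|\ge\sigma_*-\epsilon.
\]
\end{lemma}

\begin{proof}
In case (L), $\Cb$ is closed, bounded and convex. In case (T), it is compact in norm. Either way it is weakly compact, and its weak topology is metrizable.

By \eqref{eq:psi}, $\psi_p\in\mathcal T$. Also, $mw_ph_p-\psi_p$ is a constant plus a function of $(D,X)$ with mean zero given $X$. Both are orthogonal to $\mathcal T$. Hence
\[
\E[\psi_pf_j]=m\E[w_ph_pf_j]=m\E\Bigl[f_j(Z_1)\,g\prod_lw_p(Z_l)\Bigr],\qquad |\gamma_J(p)|\uparrow\sigma(p).
\]
If rules $q_i$ converge weakly to $q$, then $w_{q_i}\to w_q$ weakly. The products $\prod_lw_{q_i}(Z_l)$ are bounded and converge against product functions, so they converge weakly in $L_2(P^m)$. Thus $\tau$ and every $\gamma_J$ are weakly continuous.

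If the last claim failed, there would be $q_i\in\Cb$ with $|\tau(q_i)-t|\le1/i$ and $|\gamma_i(q_i)|<\sigma_*-\epsilon$. A weak limit point $q$ would have $\tau(q)=t$ and $|\gamma_J(q)|\le\sigma_*-\epsilon$ for all $J$. Then $\sigma(q)\le\sigma_*-\epsilon$, which contradicts \eqref{eq:sigmastar}.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{p:basic}]
By Assumption \ref{a:id}, the law of the outcome and covariates under $p$ is the observed law reweighted by $w_p$. This gives the first expression for $\tau$. Iterated expectations give
\[
\tau(p)=\E\Bigl[\sum_a\varphi_a\prod_lp(a_l|X_l)\Bigr]=\E\Gamma(p).
\]
Given $Z_1$, the two parts of \eqref{eq:score} have means $\sum_dp(d|X_1)\mu_p(d,X_1)$ and $w_p(h_p-\mu_p)$. This is \eqref{eq:psi}. Finally,
\[
\sum_a\Bigl|\prod_lp(a_l|X_l)-\prod_lq(a_l|X_l)\Bigr|\le2\sum_l|p-q|(X_l).
\]
This proves the bound for $\tau$. It also gives $\|\psi_p-\psi_q\|\le m\|\Gamma(p)-\Gamma(q)\|\le2m^2B\|p-q\|$.
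\end{proof}

\begin{proof}[Proof of Proposition \ref{p:univ}]
Take $\hat e=e$, so that $\rho_n=0$. Let $j=\lceil\log\log n\rceil$. Partition $\R^k$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^k$ and the remainder. Together with the treatments, this partitions the regressors of an $m$-tuple into $M_n$ cells, where $M_n$ is polylogarithmic in $n$. Divide $I_1$ into $N'=\lfloor|I_1|/m\rfloor$ disjoint tuples. Let $\hat\varphi$ be the average of $g$ in each cell, and zero in empty cells.

Consider a cell with probability $q>0$ and count $L$. The mean squared error for the cell mean is at most $2\E[1/(L+1)]\le2/(N'q)$. The total estimation error is thus at most $2M_n/N'\to0$.

The cell means under $Q_n$ approximate $\varphi_{Q_n}$ in $L_2(Q_n^m)$ at least as well as the cell means under $P$ do. The latter converge to $\varphi_P$ in $L_2(P^m)$ by martingale convergence. By Lemma \ref{l:stab} and $\TV(Q_n,P)\to0$, the approximation error tends to zero. Overlap gives convergence for each $a$. Symmetrizing $\hat\varphi$ does not increase its error.
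\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
In both parts a bracket exists, by Lemma \ref{l:bracket}. By Lemma \ref{l:stab} and continuity along this bracket, $\inf_{\C}|\tau_{Q_n}-t|=0$ for large $n$. Regret then equals $|\tau_{Q_n}(\hat p)-t|$.

\emph{Step 1: the selected path crosses the target.} Let $\eta_n=n^{-1/4}$. Condition on $I_1$, apply Hoeffding's (1963) inequality for bounded U-statistics, and take a union bound over the first $n$ paths. Outside an event of probability $Cn\exp(-c\sqrt n/\log n)$, the following hold for all these paths:
\begin{itemize}
\item $\check\tau$ and $\hat\tau$ are within $\eta_n/3$ of $\tilde\tau$ at both endpoints;
\item $\check\sigma^2(p_0)$ is within $\eta_n$ of $\tilde\sigma^2(p_0)$;
\item $\check d^2$ is within $\eta_n$ of $\|p_1-p_0\|_{Q_n}^2$.
\end{itemize}
For each fixed $\epsilon>0$, Markov's inequality gives $\Pr(b_n>\epsilon)=o(n^{-1/2})$. Hence any fixed bracket is kept with probability $1-o(n^{-1/2})$.

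From now on, $(p_u)$ is the selected path. On an event $A_n$ of probability $1-o(n^{-1/2})$,
\begin{equation}\label{eq:cross}
\tilde\tau(p_0)<t<\tilde\tau(p_1),\qquad\hat\tau(p_0)<t<\hat\tau(p_1).
\end{equation}

\emph{Step 2: expansion.} The path is monotone and continuous in $L_2(Q_n)$. So, for each fixed $u$, the function $u'\mapsto p_{u'}(X)$ is almost surely continuous at $u$. Each observation has countably many discontinuities. By independence, almost surely no two observations in $I_3$ share one. Changing $p(X_i)$ for a single $i$ changes $\hat\tau$ by at most $2mB/|I_3|$. With \eqref{eq:cross}, this gives $|\hat\tau(\hat p)-t|\le C/n$ on $A_n$. Now
\[
\tau_{Q_n}(\hat p)-t=(\tau_{Q_n}-\tilde\tau)(\hat p)-(\hat\tau-\tilde\tau)(\hat p)+\bigl(\hat\tau(\hat p)-t\bigr).
\]
Let $d_n=\|p_1-p_0\|_P\le1$. Lemmas \ref{l:path} and \ref{l:stab} give
\begin{equation}\label{eq:expand}
\sqrt n\,\bigl(\tau_{Q_n}(\hat p)-t\bigr)=-\sqrt n\,(\hat\tau-\tilde\tau)(p_0)+R_n,\qquad\E|R_n|\le C\E d_n+o(1).
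\end{equation}
The leading term has second moment at most $C$. This proves (i). Steps 1 and 2 did not use the form of \eqref{eq:crit}.

\emph{Step 3: the selected path is short and efficient.} Let $t\notin\mathcal E$ and put $L=2m^2B$. By Lemma \ref{l:bracket} and Proposition \ref{p:basic}, for every $\epsilon>0$ there is a fixed bracket $(q_u)$ with
\[
\sigma(q_0)+(L+1)\|q_1-q_0\|_P\le\sigma_*+\epsilon.
\]
It is kept with probability tending to one. By Step 1 and Lemma \ref{l:stab}, criterion \eqref{eq:crit} converges to its value under $P$, uniformly over the first $n$ paths. Therefore
\begin{equation}\label{eq:up}
\sigma(p_0)+(L+1)d_n\le\sigma_*+o_p(1).
\end{equation}
On $A_n$, continuity gives a $u$ with $\tilde\tau(p_u)=t$, so $\tau_P(p_u)\to_pt$. Lemma \ref{l:dini} yields $\sigma(p_u)\ge\sigma_*-o_p(1)$. Since $\|p_u-p_0\|_P\le d_n$,
\begin{equation}\label{eq:down}
\sigma(p_0)+Ld_n\ge\sigma_*-o_p(1).
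\end{equation}
Subtracting \eqref{eq:down} from \eqref{eq:up} gives $d_n\to_p0$. It follows that $\sigma(p_0)$, $\tilde\sigma(p_0)$ and $\check\sigma(p_0)$ all converge to $\sigma_*$ in probability, and that $\E|R_n|\to0$.

\emph{Step 4: limit.} Condition on $I_1$ and $I_2$. By the Hoeffding decomposition, $(\hat\tau-\tilde\tau)(p_0)$ is an average of $|I_3|$ bounded, centered i.i.d.\ variables with variance $\tilde\sigma^2(p_0)$, plus a remainder of $L_2$ norm at most $C/n$. Since $|I_3|/n\to1$, the Lindeberg theorem and \eqref{eq:expand} give the normal limit. The leading term has bounded second moments, so its first absolute moment converges as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Assume $\sigma_*>0$ and fix $\epsilon\in(0,\sigma_*)$. Take $J$ and $\eta$ from Lemma \ref{l:dini}. Fix $R,M,\Lambda>0$. For $v\in\R^J$ with $|v|\le R$, define $Q_v$ by
\[
\frac{dQ_v}{dP}=\Bigl(1+n^{-1/2}\sum_{j\le J}v_j\alpha_j\Bigr)\Bigl(1+n^{-1/2}\sum_{j\le J}v_j\beta_j\Bigr).
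\]
For large $n$, this is a bounded probability density that leaves the propensity score unchanged. Since $\TV(Q_v,P)=O(n^{-1/2})$, we have $Q_v\in\mathcal N(\delta_n)$. A bracket exists, so regret under $Q_v$ equals $|\tau_{Q_v}-t|$.

Expand $\tau_{Q_v}(p)=\E_P[g\prod_l(w_p\,dQ_v/dP)(Z_l)]$ and use Lemma \ref{l:dini}. Uniformly over all rules and $|v|\le R$,
\begin{equation}\label{eq:local}
\sqrt n\,\bigl(\tau_{Q_v}(p)-t\bigr)=\sqrt n\,\bigl(\tau(p)-t\bigr)+\gamma_J(p)'v+O(n^{-1/2}).
\end{equation}
Let $\Delta_n=n^{-1/2}\sum_i(f_j(Z_i))_{j\le J}$. A Taylor expansion and the law of large numbers give, under $P$,
\[
r_n:=\sup_{|v|\le R}\Bigl|\log\frac{dQ_v^n}{dP^n}-v'\Delta_n+\frac{|v|^2}2\Bigr|\to_p0,\qquad\Delta_n\to_d\Delta\sim N(0,I_J).
\]

Let $\phi$ be the $N(0,\Lambda I_J)$ density and let $\ell(x)=\min(|x|,M)$. Put
\[
k(v,z)=\phi(v)e^{v'z-|v|^2/2},\qquad F(z)=\int k(v,z)\,dv,\qquad F_R(z)=\int_{|v|>R}k(v,z)\,dv.
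\]
With $N$ standard normal, let
\[
\ell_*=\E\,\ell\Bigl((\sigma_*-\epsilon)\sqrt{\Lambda/(1+\Lambda)}\,N\Bigr).
\]
I claim that for large $n$, all $z$ and all $p\in\Cb$,
\begin{equation}\label{eq:post}
\int_{|v|\le R}\ell\bigl(\sqrt n(\tau(p)-t)+\gamma_J(p)'v\bigr)k(v,z)\,dv\ge\bigl(\ell_*F(z)-MF_R(z)\bigr)_+.
\end{equation}
If $|\tau(p)-t|>\eta$, the loss equals $M\ge\ell_*$ on the whole ball, because $\gamma_J$ is bounded. Otherwise $|\gamma_J(p)|\ge\sigma_*-\epsilon$. The density $k(\cdot,z)/F(z)$ is normal with covariance $\Lambda(1+\Lambda)^{-1}I_J$. For a normal variable, the expectation of $\ell$ is smallest at mean zero, and it is then increasing in the variance. The integral over $\R^J$ is therefore at least $\ell_*F(z)$, and the part outside the ball is at most $MF_R(z)$. This proves \eqref{eq:post}.

For any estimator, bound its maximal risk from below by the integral of its risk against $\phi$ over the ball. Change measure to $P^n$ and apply \eqref{eq:local} and \eqref{eq:post}. This gives
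\[
\sqrt n\,\mathcal R_n(\delta_n)\ge\E_P\Bigl[e^{-r_n}\bigl(\ell_*F(\Delta_n)-MF_R(\Delta_n)\bigr)_+\Bigr]-o(1).
\]
The integrand is a nonnegative continuous function of $(r_n,\Delta_n)$. Also $\E F(\Delta)=1$ and $\E F_R(\Delta)=\int_{|v|>R}\phi$. By Fatou's lemma for convergence in distribution, the lower limit is at least $\ell_*-M\int_{|v|>R}\phi$. Let $R\to\infty$, then $M,\Lambda\to\infty$, and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dich}]
(i) Theorem \ref{t:lower} gives the lower bound. If either upper bound failed for $\hat p$, there would be $n_j\uparrow\infty$ and $Q_{n_j}\in\mathcal N(1/j)$ along which it fails. Set $Q_n=P$ for the other $n$. This contradicts Proposition \ref{p:univ} and Theorem \ref{t:upper}.

(ii) Replacing $(Y,t)$ by $(-Y,-t)$ if necessary, assume $t\le\inf_p\tau_P(p)$. Put $\alpha=(1-t)/4\in(0,1/2)$. It suffices to consider $\delta\le\alpha/28$. Choose $L$ with $P(U\ge L\text{ or }|Y|\ge L)\le\kappa\delta$. Choose $2n$ distinct covariate values $x_1,\dots,x_{2n}$, each with $P$-probability zero and parental income above $L$.

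For $\zeta\in\{0,1\}^{2n}$, let $H_\zeta$ draw $X$ uniformly from these values and $D$ from the known propensity score. At $x_j$, let $Y=-L$ with probability $\alpha\ind(D=\zeta_j)$, and let $Y=L$ otherwise. Then $Q_\zeta=(1-\delta)P+\delta H_\zeta\in\mathcal N(\delta)$.

Put $A_\zeta(p)=(2n)^{-1}\sum_jp(\zeta_j|x_j)$. Under rule $p$, pair an individual from $P$ with one from $H_\zeta$. Except with probability at most $\delta$, the kernel equals the sign of the second individual's outcome. This sign has mean $1-2\alpha A_\zeta(p)$. Hence
\[
\bigl|\tau_{Q_\zeta}(p)-(1-\delta)^2\tau_P(p)-2\delta\{1-2\alpha A_\zeta(p)\}\bigr|\le7\delta^2.
\]
In particular, $\tau_{Q_\zeta}(p)-t\ge4\alpha\delta-8\delta^2>0$ for all $p$. Compare $p$ with the rule that assigns $\zeta_j$ at each $x_j$ and agrees with $p$ elsewhere. The two rules have the same $\tau_P$, so
\[
\Reg_{Q_\zeta}(p)\ge4\alpha\delta\{1-A_\zeta(p)\}-14\delta^2.
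\]
Draw $\zeta$ uniformly. At least half of the $x_j$ are absent from the sample, and their labels remain uniform given the data. So $\E A_\zeta(\tilde p)\le3/4$ for every estimator. Thus $\mathcal R_n(\delta)\ge\alpha\delta-14\delta^2\ge\alpha\delta/2$ for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pure}]
Divide the real line into half-open bins whose length is the smallest distance between two sampled parental incomes. Let $q_j$ be the probability that $U$ falls in bin $j$. Draw independent uniform variables $\zeta_j$, and set $\hat\pi(x)=\ind(\zeta_j\le\hat p(x))$ when the parental income of $x$ lies in bin $j$.

Condition on the data. Individuals in different bins are assigned independently, so the mean of $\tau(\hat\pi)$ is within $C\sum_jq_j^2$ of $\tau(\hat p)$. Changing $\zeta_j$ changes $\tau(\hat\pi)$ by at most $2mq_j$. By the Efron--Stein inequality, its variance is at most $C\sum_jq_j^2$. It remains to show that $\E\sum_jq_j^2\le8/n^2$.

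Among $n+2$ points on the line, call a pair \emph{special} if its distance is smaller than every distance among the other $n$ points. Any two special pairs intersect, so the special pairs form a triangle or a star. A star cannot have three leaves on one side of its center, since the pair containing the farthest would not be special. There are thus at most four special pairs. Two fresh draws of $U$ in the same bin form a special pair. By exchangeability, $\E\sum_jq_j^2\le4/\binom{n+2}2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:second}]
Steps 1 and 2 in the proof of Theorem \ref{t:upper} give the regret bound. Hoeffding's inequality also gives uniform consistency of the estimate of $S$ over the first $n$ paths.

Let $S_*$ be the supremum in the statement. Like $\tau$, the map $S$ is weakly continuous and $L$-Lipschitz in $L_2(P)$. By weak compactness, any $q_i\in\Cb$ with $\tau(q_i)\to t$ satisfy $\limsup_iS(q_i)\le S_*$. Hence \eqref{eq:up} and \eqref{eq:down} hold with $(-S,-S_*)$ in place of $(\sigma,\sigma_*)$. They give $d_n\to_p0$ and $S(p_0)\to_pS_*$. Since $\|\hat p-p_0\|\le d_n$, the claim follows.
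\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
Let $\epsilon_2=\sup_\Pi|\check\tau-\tilde\tau|$, and let $\epsilon_3$ be the supremum of $|\hat\tau-\tilde\tau|$ over the final candidates. Lemma \ref{l:path} gives $\E\epsilon_3\le C/\sqrt n$.

For each $a$, the indicators $\prod_l\pi(a_l|x_l)$, $\pi\in\Pi$, form a class of VC dimension at most $CV$. For an i.i.d.\ average of a bounded function times such indicators, the expected uniform deviation is at most $C\sqrt{V/n}$ (see, e.g., Kitagawa and Tetenov, 2018). Hoeffding's representation therefore gives $\E\epsilon_2\le C\sqrt{V/n}$. One observation changes $\epsilon_2$ by at most $C/n$, so its variance given the first fold is at most $C/n$. Hence
\begin{equation}\label{eq:plus}
\E(2\epsilon_2-s)_+\le\bigl(C\sqrt{V/n}-s\bigr)_++C/\sqrt n.
\end{equation}

Let $r$ be the infimum of $|\tau-t|$ over the candidates, and put $\epsilon=2\epsilon_2+2b_n+1/n$. We have
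\[
|\tau(\hat p)-t|\le r+2\epsilon_3+2b_n+1/n.
\]
The candidate $\pi^\circ$ gives $r\le\inf_\Pi|\tau-t|+\epsilon$. This yields the first term in the minimum.

Next, $\tau(\pi^-)\le t-s+\epsilon$ and $\tau(\pi^+)\ge t+s-\epsilon$. If $\tau(\pi^-)>t$ or $\tau(\pi^+)<t$, then $r\le\epsilon-s$. Otherwise $t$ lies between the values of $\tau$ at the two ends of one of the paths. Repeated bisection gives $u<u'$, arbitrarily close, such that $t$ lies between $\tau(\pi_u)$ and $\tau(\pi_{u'})$. By Proposition \ref{p:basic}, these values differ by at most $2m\omega+o(1)$. So $r\le m\omega$. In all cases $r\le m\omega+(\epsilon-s)_+$. Take expectations, and use \eqref{eq:plus} and $\E b_n\le C\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
The upper bounds follow from Theorem \ref{t:finite} with $\hat e=e$ and $\hat\varphi=0$.

For the lower bounds, let $Y\in\{0,1\}$ with
\[
\Pr(Y=1\mid D,X)=\tfrac12+\tfrac32(2U-1)\{b+D\theta(T)\}.
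\]
In all cases below, $|b|\le1/6$ and $|b+\theta|\le1/6$, so these probabilities lie in $[1/4,3/4]$. Since $\sgn(Y_1-Y_2)=Y_1-Y_2$,
\[
\tau(p)=b+\E[\bar p(T)\theta(T)],\qquad\bar p(T)=\E[3(2U-1)^2p(X)\mid T]\in[0,1].
\]
For rules in $\Pi_{K,G}$, $\bar p=p$.

Suppose two such laws have values of $b+D\theta$ that differ by at most $2\delta$, and only on a set of probability $q$. Their one-observation Kullback--Leibler divergence is at most $q(3\delta)^2/(3/16)=48q\delta^2$. Put $\theta_0=1/12$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
nq\delta^2\le\theta_0^2\quad\Longrightarrow\quad\text{the two sample laws are within }1/2\text{ in total variation.}
\end{equation}

Divide the $G$ cells into $2K$ consecutive blocks of equal size. For $\zeta\in\{-1,1\}^K$, let $\xi(T)=\zeta_j$ on block $2j-1$ and $\xi(T)=-\zeta_j$ on block $2j$. Then $\E\xi=0$, and both $\ind(\xi=1)$ and $\ind(\xi=-1)$ belong to $\Pi_{K,G}$. If $f(T)\in[0,1]$ has block means $f_1,\dots,f_{2K}$, define
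\[
\mathcal L_\zeta(f):=\tfrac12-\E[f\xi]=\frac1{2K}\sum_{j=1}^K\{1-\zeta_j(f_{2j-1}-f_{2j})\}.
\]
Suppose that $\theta$ is a constant plus $\delta\xi$, with $\delta\le\theta_0\sqrt{K/n}$, and that $b$ does not depend on $\zeta$. Then \eqref{eq:tv} applies to a change of one sign. For uniform $\zeta$ and any estimator $\tilde f$, each term $\zeta_j(\tilde f_{2j-1}-\tilde f_{2j})$ therefore has mean at most $1/2$. This is Assouad's argument, and it gives
\begin{equation}\label{eq:assouad}
\E\mathcal L_\zeta(\tilde f)\ge1/4.
\end{equation}

\emph{Small slack.} Let $\delta=\theta_0\sqrt{K/n}$, so that $s\le\delta/16$. Take $\theta=\delta\xi$ and $b=s-\delta/2$. The smallest and largest values of $\tau$ on the class are $s-\delta$ and $s$. So the slack is $s$, and $\inf_\Pi|\tau|\le s$. Every rule satisfies
\[
\Reg(p)\ge-\tau(p)-s=\delta\mathcal L_\zeta(\bar p)-2s.
\]
By \eqref{eq:assouad}, minimax regret is at least $\delta/8$.

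\emph{The mesh term.} Let $\delta=\theta_0\min\{\sqrt{K/n},1/G\}$ and $\lambda=\theta_0/(2G)$. Take $\theta=\theta_0+\delta\xi$ and $b=-\theta_0/2-\lambda$. Treating nobody and treating everybody show that the slack is at least $\theta_0/4=1/48$. The rule $\ind(\xi=1)$ has $|\tau|=\lambda-\delta/2$.

A rule $\pi$ that treats at most half of the cells has $-\tau(\pi)\ge\lambda-\delta\E[\pi\xi]$. Its regret is thus at least $\delta\mathcal L_\zeta(\pi)$. A rule that treats more than half has $\tau(\pi)\ge\lambda+\delta\E[\pi\xi]$, so its regret is at least $\delta\mathcal L_\zeta(1-\pi)$. Which case applies depends only on $\pi$. By \eqref{eq:assouad}, minimax regret is at least $\delta/4$.

\emph{The term $n^{-1/2}$.} If $G\le\sqrt n$, the preceding bound already has at least this order. Otherwise let $\delta=\theta_0/\sqrt n$, $\theta=\theta_0$ and $b=-\theta_0/2\pm\delta$. Both laws have slack at least $1/48$, since $n\ge16$. Under either law, $\inf_\Pi|\tau|\le\theta_0/(2G)\le\delta/2$. The two values of $\tau$ for any one rule differ by $2\delta$, so its two regrets sum to at least $\delta$. By \eqref{eq:tv}, minimax regret is at least $\delta/4$.
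\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ai, C., Z. Wu and Z. Zhang (2026): ``Data-Automated Policy Learning for Nonlinear Welfare,'' arXiv:2606.01659.

Athey, S. and S. Wager (2021): ``Policy Learning with Observational Data,'' \emph{Econometrica}, 89, 133--161.

Cotter, A., M. Gupta, H. Jiang, N. Srebro, K. Sridharan, S. Wang, B. Woodworth and S. You (2019): ``Training Well-Generalizing Classifiers for Fairness Metrics and Other Data-Dependent Constraints,'' \emph{International Conference on Machine Learning}.

Crump, R. K., V. J. Hotz, G. W. Imbens and O. A. Mitnik (2009): ``Dealing with Limited Overlap in Estimation of Average Treatment Effects,'' \emph{Biometrika}, 96, 187--199.

Escanciano, J. C. and J. R. Terschuur (2026): ``Debiased Machine Learning U-Statistics,'' arXiv:2206.05235, December 2026 version.

Hirano, K. and J. R. Porter (2009): ``Asymptotics for Statistical Treatment Rules,'' \emph{Econometrica}, 77, 1683--1701.

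Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

Kitagawa, T. and A. Tetenov (2018): ``Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice,'' \emph{Econometrica}, 86, 591--616.

Kitagawa, T. and A. Tetenov (2021): ``Equality-Minded Treatment Choice,'' \emph{Journal of Business \& Economic Statistics}, 39, 561--574.

Manski, C. F. (2004): ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.

Opocher, G. (2026): ``Producing Policy Recommendations: From Statistical Decision Theory to Empirical Practice,'' arXiv:2607.29281.

Terschuur, J. (2025): ``Locally Robust Policy Learning: Inequality, Inequality of Opportunity and Intergenerational Mobility,'' arXiv:2502.13868.

Woodworth, B., S. Gunasekar, M. I. Ohannessian and N. Srebro (2017): ``Learning Non-Discriminatory Predictors,'' \emph{Conference on Learning Theory}.

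\endgroup
\end{document}
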